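# Dickson's Lemma Shows That the Gomory-Chvátal Closure of Every Polytope Is a Rational Polytope

Claude

*Autonomous unpublished manuscript*

Dunkel and Schulz, and independently Dadush, Dey, and Vielma, proved that the Gomory-Chvátal closure of a polytope with arbitrary real vertices is a rational polytope. We derive this theorem in a few lines from Dickson's lemma and the inequality $\lfloor \alpha-\beta\rfloor\le\lfloor\alpha\rfloor-\lfloor\beta\rfloor$. The proof uses neither Diophantine approximation nor induction over faces. With an additional approximation lemma, which we also prove, the same approach covers compact convex sets.

*Key words:* Gomory-Chvátal closure; nonrational polytopes; Dickson's lemma

*MSC subject classification:* Primary: 90C10; secondary: 52B20

## 1. Introduction.

Rounding is the basic way to produce cutting planes in integer programming. If $c$ is an integral vector and $cx\le\delta$ holds on a set $P$, then the integer points of $P$ also satisfy $cx\le\lfloor\delta\rfloor$. Such inequalities are called Gomory-Chvátal (GC) cuts (Gomory [9], Chvátal [3]), and the points that satisfy all of them form the GC closure $P'$. Using total dual integrality, Schrijver [11] proved that finitely many cuts suffice when $P$ is a rational polyhedron, and he asked what happens for nonrational polytopes. Dunkel and Schulz [8] and Dadush et al. [5] independently showed that $P'$ is then still a rational polytope, the latter for all compact convex sets. This paper gives a short and elementary proof of that theorem.

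The two original proofs follow a plan developed for ellipsoids and strictly convex bodies (Dey and Vielma [6], Dadush et al. [4]). One constructs finitely many cuts that define a subset of $P$ and agree with $P'$ on the relative boundary of $P$. One then shows that finitely many more take care of the relative interior. Braun and Pokutta [2] carried out this plan much more concisely. Even for polytopes, however, their proof needs the Kronecker-Weyl density theorem, a lemma that lifts cuts from faces, an induction on the dimension, and a separate lattice argument for the relative interior.

Dickson's lemma [7] has also been applied to closures before. Averkov [1] used it to show that a broad class of closures of *rational* polyhedra are polyhedral. The work closest to ours is that of Zhu [13], who avoids the induction over faces. He proves that the closure of a closed convex set is described by finitely many cuts, provided that finitely many cuts already define a polyhedron $Q$ inside the set. His key step [13, Proposition 2] uses the lemmas of Gordan and Dickson to subtract one cut from another, choosing two whose left-hand sides have the same fractional part at a vertex of $Q$. This step depends on the rationality of that vertex, and the existence of $Q$ has to be established separately. For polytopes, the existence of $Q$ is what Dunkel and Schulz identify as the hardest part of their proof.

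We also subtract one cut from another. The new point is to compare cuts by their *rounded slacks at the vertices of $P$ itself*. These are nonnegative integers whether or not the vertices are rational, so Dickson's lemma applies at once. No auxiliary polyhedron is needed, and lower-dimensional polytopes require no special treatment. The argument proves finiteness only and gives no bound on the number of cuts.

We fix notation in §2 and explain the idea in §3. Section 4 recalls Dickson's lemma with its proof, and §5 proves the theorem. Section 6, on which nothing earlier depends, treats compact convex sets.

## 2. Basics and notations.

We largely adopt the notation of [8]. For a nonempty compact convex set $K\subseteq\mathbb R^n$, a vector $c\in\mathbb R^n$, and a set $S\subseteq\mathbb Z^n$, let

$$c_K:=\max\{cx\mid x\in K\},\qquad C_S(K):=\{x\in\mathbb R^n\mid ax\le\lfloor a_K\rfloor\text{ for all }a\in S\}.$$

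The GC closure of $K$ is $K':=C_{\mathbb Z^n}(K)$. The empty set is its own closure and counts as a rational polytope.

Some authors intersect with $K$ in this definition, which makes no difference. Indeed, a point $x\in K'$ satisfies $cx\le c_K$ for all integral $c$, by scaling for all rational $c$, and by continuity for all real $c$. Hence $x\in K$.

We write $\mathbb N=\{0,1,2,\dots\}$ and $[m]=\{1,\dots,m\}$. Vectors are compared componentwise, and $\|\cdot\|$ is always the $\ell_1$-norm. The vectors $c^+$ and $c^-$ have components $\max\{c_l,0\}$ and $\max\{-c_l,0\}$, respectively.

A vector $c\in\mathbb Z^n$ is *reducible* for $K$ if there are $a,b\in\mathbb Z^n$ with

$$c=a+b,\qquad \|a\|<\|c\|,\quad\|b\|<\|c\|,\qquad \lfloor a_K\rfloor+\lfloor b_K\rfloor\le\lfloor c_K\rfloor. \tag{1}$$

Otherwise, $c$ is *irreducible*.

## 3. General proof idea.

Consider two inequalities that are valid for a polytope $P$. If the second has at least as much slack as the first at every vertex, then their difference is again valid. In the rational case, inequalities with integral coefficients have slacks in a discrete set, and any infinite family of them contains such a pair. For nonrational vertices this fails, because real slacks can decrease forever.

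A GC cut, however, need not be valid for $P$. It may be violated at each vertex by any amount less than 1. It is therefore enough to compare slacks after rounding them to integers, which restores discreteness. The proof has three steps:

1. The cuts with irreducible normal vectors describe the closure.
2. If two distinct nonzero vectors are comparable in their positive parts, negative parts, and rounded slacks, then the larger one is reducible.
3. By Dickson's lemma, only finitely many vectors are irreducible.

## 4. Preliminaries.

The following classical fact is the only tool that we need.

**Lemma 4.1** (Dickson [7]). *For every infinite sequence $u^1,u^2,\dots$ in $\mathbb N^d$, there are indices $i<k$ with $u^i\le u^k$.*

*Proof.* Every infinite sequence in $\mathbb N$ has an infinite nondecreasing subsequence: take a smallest term, then a smallest term among the later ones, and so on. Pass to such a subsequence for each of the $d$ coordinates in turn. □

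## 5. The main proof.

### 5.1. Step 1.

We first discard the reducible vectors.

**Lemma 5.1.** *Let $K\subseteq\mathbb R^n$ be nonempty, compact, and convex, and let $S$ be its set of irreducible vectors. Then $K'=C_S(K)$. If $S$ is finite, then $K'$ is a rational polytope.*

*Proof.* Clearly, $K'\subseteq C_S(K)$. Let $x\in C_S(K)$. We show $cx\le\lfloor c_K\rfloor$ for all $c\in\mathbb Z^n$ by induction on $\|c\|$. For $c\in S$, which includes $c=0$, there is nothing to prove. Otherwise, take $a$ and $b$ as in (1). The induction hypothesis gives

$$cx=ax+bx\le\lfloor a_K\rfloor+\lfloor b_K\rfloor\le\lfloor c_K\rfloor.$$

Thus $K'=C_S(K)$, which is a rational polyhedron if $S$ is finite. The cuts for the unit vectors and their negatives show that $K'$ is bounded. □

### 5.2. Step 2.

Let $P=\operatorname{conv}\{v_1,\dots,v_m\}$, where $m\ge1$ and $v_1,\dots,v_m\in\mathbb R^n$ are arbitrary. For $c\in\mathbb Z^n$, define

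$$\varphi(c):=\bigl(c^+,\ c^-,\ \lfloor c_P\rfloor-\lfloor cv_1\rfloor,\ \dots,\ \lfloor c_P\rfloor-\lfloor cv_m\rfloor\bigr)\in\mathbb N^{2n+m}.$$

The last $m$ components are the rounded slacks, which are nonnegative because $cv_j\le c_P$. The first $2n$ components encode the sign-compatible order familiar from Graver's test sets [10].

**Lemma 5.2.** *If $a,c\in\mathbb Z^n$ are distinct and nonzero and $\varphi(a)\le\varphi(c)$, then $c$ is reducible for $P$.*

*Proof.* Let $b:=c-a$. Since $a^+\le c^+$ and $a^-\le c^-$, each $a_l$ lies between $0$ and $c_l$, so $\|c\|=\|a\|+\|b\|$. Neither $a$ nor $b$ is zero, so both are shorter than $c$. Now choose $j\in[m]$ with $b_P=bv_j$. Then

$$\lfloor b_P\rfloor=\lfloor cv_j-av_j\rfloor\le\lfloor cv_j\rfloor-\lfloor av_j\rfloor\le\lfloor c_P\rfloor-\lfloor a_P\rfloor.$$

The first inequality holds because, for any reals $\alpha$ and $\beta$, the integer $\lfloor\alpha-\beta\rfloor+\lfloor\beta\rfloor$ is at most $\alpha$. The second is the component of $\varphi(a)\le\varphi(c)$ that belongs to $v_j$, rearranged. This proves (1). □

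### 5.3. Step 3.

The theorem of Dunkel and Schulz [8, Theorem 5.1] now follows.

**Theorem 5.1.** *For every polytope $P\subseteq\mathbb R^n$, rational or not and of any dimension, $P'$ is a rational polytope described by finitely many GC cuts.*

*Proof.* We may assume $P\ne\varnothing$. Suppose that infinitely many vectors are irreducible. List the nonzero ones without repetition and apply Lemma 4.1 to their images under $\varphi$. This yields distinct nonzero irreducible vectors $a$ and $c$ with $\varphi(a)\le\varphi(c)$, contradicting Lemma 5.2. So only finitely many vectors are irreducible, and Lemma 5.1 applies. □

## 6. Extension to compact convex sets.

The results of Dadush et al. [5] and Braun and Pokutta [2] hold for all compact convex sets, and Lemma 5.1 gives a short route to this generality too. Since there may be infinitely many extreme points, we replace Dickson's lemma by an approximation statement. It is a relative of Kronecker's theorem, and we prove it by the averaging method of Weyl [12].

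**Lemma 6.1.** *Every infinite set $Z\subseteq\mathbb Z^N$ contains a sequence of distinct points $z^0,z^1,\dots$ with the following property. Given $\eta,\delta>0$, for every sufficiently large $i$ there are $t\in[\eta,2\eta]$ and $y\in\mathbb Z^N$ such that*

$$\|y-t(z^i-z^0)\|\le\delta.$$

*Proof.* Let $A$ be an affine subspace of least dimension that contains infinitely many points of $Z$. List these points as $z^0,z^1,\dots$, and put $u^i:=z^i-z^0$.

Consider $w\in\mathbb Z^N$. If $wx$ is constant on $A$, then $wu^i=0$ for all $i$. Otherwise, the minimality of $A$ implies that the integers $wu^i$ take each value only finitely often, so $|wu^i|\to\infty$. Consequently, the average

$$\frac1\eta\int_\eta^{2\eta}\cos(2\pi t\,wu^i)\,dt \tag{2}$$

equals $1$ for all $i$ in the first case and tends to $0$ in the second.

We may assume $\delta<1/2$. Choose an integer $M\ge1$ so large that $\cos^{2M}(\pi\delta/N)<(2M+1)^{-N}$. Writing cosines as sums of exponentials and applying the binomial theorem gives

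$$p(x):=\prod_{l=1}^N\cos^{2M}(\pi x_l)=\sum_{w\in\{-M,\dots,M\}^N}p_w\cos(2\pi\,wx),\qquad p_w=\prod_{l=1}^N4^{-M}\binom{2M}{M+w_l}.$$

The coefficients $p_w$ are positive and sum to $1$, and $p_0$ is the largest, so $p_0\ge(2M+1)^{-N}$. By the behavior of (2), the average of $p(tu^i)$ over $t\in[\eta,2\eta]$ converges to a limit that is at least $p_0$. For every large $i$, some $t\in[\eta,2\eta]$ therefore satisfies

$$p(tu^i)>\cos^{2M}(\pi\delta/N).$$

All factors of $p(tu^i)$ lie in $[0,1]$, so each of them exceeds this bound. Thus every component of $tu^i$ is within $\delta/N$ of an integer. □

The lemma lets us split a long cut into two nearly parallel shorter ones.

**Theorem 6.1.** *For every compact convex set $K\subseteq\mathbb R^n$, $K'$ is a rational polytope described by finitely many GC cuts.*

*Proof.* Assume $K\neq\varnothing$. For $z=(c,\gamma)\in\mathbb R^n\times\mathbb R$, let $g(z):=c_K-\gamma$. The function $g$ is subadditive and positively homogeneous. Since $K$ is bounded, there is an $R>0$ with $g(z)\le R\|z\|$ for all $z$. Moreover,

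$$g(c,\gamma)<1\iff\lfloor c_K\rfloor\le\gamma\qquad\text{for }(c,\gamma)\in\mathbb Z^{n+1}. \tag{3}$$

By Lemma 5.1, it suffices to show that only finitely many vectors are irreducible. Suppose otherwise, and apply Lemma 6.1 to $Z:=\{(c,\lfloor c_K\rfloor)\mid c\text{ irreducible}\}$. We obtain points $z^i=(c^i,\lfloor c^i_K\rfloor)$ with $0\le g(z^i)<1$. The $c^i$ are distinct, so $\|c^i\|\to\infty$. Choose first $\eta>0$ and then $\delta>0$ such that

$$2\eta\,(1+R\|z^0\|)\le\tfrac12,\qquad R\delta<\eta\,(1-g(z^0)).$$

In particular, $R\delta<\eta\le1/4$. For every large $i$, Lemma 6.1 provides $t\in[\eta,2\eta]$ and a vector $e$ with $\|e\|\le\delta$ such that

$$(a,\alpha):=tz^i-tz^0+e\qquad\text{and}\qquad(b,\beta):=z^i-(a,\alpha)=(1-t)z^i+tz^0-e$$

are integral. The properties of $g$ give

$$g(a,\alpha)\le t+tR\|z^0\|+R\delta\le\tfrac12+R\delta<1,$$

$$g(b,\beta)\le(1-t)+t\,g(z^0)+R\delta\le1-\eta\,(1-g(z^0))+R\delta<1.$$

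Thus $c^i=a+b$ and, by (3), $\lfloor a_K\rfloor+\lfloor b_K\rfloor\le\alpha+\beta=\lfloor c^i_K\rfloor$. Finally, both $t$ and $1-t$ are at most $1-\eta$, so

$$\max\{\|a\|,\|b\|\}\le(1-\eta)\|c^i\|+\|c^0\|+\delta<\|c^i\|$$

once $i$ is large enough. Then $c^i$ is reducible, a contradiction. □
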